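# Exact recoverability of images from dense corrupted Fourier observations: curved versus straight edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Tran proved that $\ell_1$-minimization recovers a sparse signal with random signs from few orthogonal measurements, even when a constant fraction of them is grossly corrupted. They also ran a total variation (TV) version of their program on the Shepp–Logan phantom, whose gradient signs are far from random. We ask what can replace the random signs for images, and show that curvature of the edges does.

Sample $m$ Fourier coefficients of an $N\times N$ piecewise constant image uniformly at random, and corrupt a random constant fraction of them. For anisotropic TV, the number of samples that is necessary and sufficient for exact recovery is, up to logarithms, $N$ for curved edges, $N^{3/2}$ for a half-disc with horizontal base, and $N+N^2/M^2$ for a regular $M$-gon. Without corruption, $O(N\log N)$ samples suffice for all these images. The lower bounds hold for every choice of the regularization parameter, and also for isotropic TV. For isotropic TV we prove that $O(N^{8/7}\log^3N)$ samples suffice when the edges are curved. The corrupted fraction may be any constant below $1/2$, or below $1$ for symmetric errors.

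**Keywords.** Compressed sensing, total variation, dense error correction, discrete Fourier transform, curvature, exponential sums.

## I. Introduction

A $k$-sparse signal of length $n$ can be recovered from $O(k\log n)$ random Fourier coefficients [4]. Building on Wright and Ma [2], Nguyen and Tran [1] showed that $O(k\log^2n)$ coefficients suffice when a constant fraction carries errors of arbitrary size. Their decoder minimizes a weighted sum of the $\ell_1$-norms of the signal and the error. Their theorem assumes that the signal has independent random signs, a hypothesis they regard as an artifact of the proof.

The last experiment of [1] lies outside that theorem. It recovers the Shepp–Logan phantom from corrupted Fourier data $y$, using a program that, in the absence of dense noise, reads

$$
\min_x\ \|x\|_{TV}+\lambda\sum_{\xi\in\Omega}|y_\xi-\hat x(\xi)|. \tag{1}
$$

The sparse object is now the gradient. It has $k\asymp N$ nonzero entries, and their signs are constant along long stretches of edge. Which images does (1) recover from about $k$ corrupted samples?

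We show that sparsity does not decide this. A disc needs about $N$ samples and a square needs almost $N^2$. A half-disc, which has fewer edge pixels than the disc, needs about $N^{3/2}$.

The underlying reason is that random signs make the Fourier transform of the sign pattern uniformly small, of order $\sqrt k$ up to logarithms. Along a curved edge, oscillation produces the same cancellation. Along a straight edge there is no cancellation in the normal direction.

### A. Motivational applications

- *Magnetic resonance imaging.* Electrical spikes corrupt individual Fourier samples by large amounts, while the objects imaged have mostly curved boundaries.
- *Choice of test images.* Reconstruction methods are often evaluated on phantoms made of ellipses. Under gross corruption, such tests can underestimate by a power of $N$ the data needed for objects with straight sides.

### B. Notations and organization of the paper

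Images are real functions of the pixel $p=(t,s)\in\mathbb Z_N^2$, and $n=N^2$. Frequencies are represented with $|\xi_j|\le N/2$. Put $\mathbf e(\theta)=e^{2\pi i\theta}$ and

$$
\phi_\xi(p)=\mathbf e(\xi\cdot p/N),\quad \langle f,h\rangle=\sum_p\overline{f(p)}h(p),\quad \hat h(\xi)=\langle\phi_\xi,h\rangle,\quad \|h\|_A=\frac1n\sum_\xi|\hat h(\xi)|.
$$

Then

$$
|\langle f,h\rangle|\le\|\hat f\|_\infty\|h\|_A,\qquad \|\widehat{fh}\|_\infty\le\|\hat f\|_\infty\|h\|_A. \tag{2}
$$

Let $D=(D_1,D_2)$ be the periodic forward differences in $t$ and $s$. The symbol of $D_j$ is $\omega_j(\xi)=\mathbf e(\xi_j/N)-1$, and $4|\xi_j|/N\le|\omega_j|\le2\pi|\xi_j|/N$. The adjoint obeys

$$
D_j^*(\psi w)=\psi D_j^*w+(D_j^*\psi)\,w^-, \tag{3}
$$

where $w^-$ is $w$ translated by one pixel.

The *anisotropic* TV norm is $\|D_1x\|_1+\|D_2x\|_1$. The *isotropic* one, used in [1], is $\sum_p|Dx(p)|$ with the Euclidean length. We write $\operatorname{sgn}z=z/|z|$ for scalars and vectors, with $\operatorname{sgn}0=0$.

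Throughout, $N$ is large. Constants $c,C,C_1,C_2$ may depend on the fixed shapes and contrasts defining an image, but on no other parameter.

Section II states the results. Section III reduces recovery to dual certificates, which are constructed in Section IV. Section V proves the recovery theorems and Section VI proves the converse. Section VII lists what remains open.

## II. Main results

### A. Image and error model

For a compact set $Q\subset(0,1)^2$, let $u_Q(p)=1_Q(p/N)$ for $0\le t,s<N$. We consider three kinds of images.

- A *curved phantom* is a finite sum $\sum_ic_iu_{Q_i}$ with $c_i\ne0$. Each $Q_i$ is convex with a $C^2$ boundary of nonvanishing curvature. Any two boundaries are disjoint or meet transversally.
- A *half-disc* is $u_Q$, where $Q$ is the upper half of a closed disc of radius less than $1/4$.
- A *regular $M$-gon* is $u_Q$, where $Q$ is a regular polygon inscribed, in any orientation, in a fixed circle contained in $(0,1)^2$. Here $M\ge3$ may depend on $N$.

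All of them satisfy

$$
\|x^\star\|_{TV}\ge cN,\qquad \|Dx^\star\|_2^2\le CN. \tag{4}
$$

We use the Bernoulli model, as in the proofs of [1]. Each nonzero frequency belongs to $\Omega$ independently with probability $\eta=m/n\le1$. For $\xi\in\Omega$ we observe $y_\xi=\hat x^\star(\xi)+e^\star_\xi$. The complex errors $e^\star_\xi$ are independent of one another and of $\Omega$, and $\mathbb P(e^\star_\xi\ne0)=\rho$. Their magnitudes are arbitrary. Define

$$
\alpha=1-\rho-\max_\xi|\mathbb E\operatorname{sgn}e^\star_\xi|.
$$

Fixed error values placed on a random support give $\alpha=1-2\rho$. Symmetric errors give $\alpha=1-\rho$.

The data do not involve the mean of the image. We therefore say that (1) *recovers* $x^\star$ if its minimizers are exactly the images $x^\star+\text{constant}$.

### B. Exact recovery when the edges are curved

**Theorem 1.** *Let $x^\star$ be a curved phantom, $\alpha>0$ and $0<\epsilon<1$. Program (1) recovers $x^\star$ with probability at least $1-\epsilon$ in each of the following cases.*

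1. *The TV norm is anisotropic, $\lambda=C_1\sqrt N/(\alpha m)$, and*
$$m\ge C_2(\alpha\epsilon)^{-2}N\log^2N.$$
2. *The TV norm is isotropic, $\lambda=C_1N^{4/7}\sqrt{\log N}/(\alpha m)$, and*
$$m\ge C_2(\alpha\epsilon)^{-2}N^{8/7}\log^3N.$$

For fixed $\alpha$ and $\epsilon$, part 1 has the order $k\log^2n$ obtained in [1], although the image is deterministic.

### C. Exact recovery when some edges are straight

**Theorem 2.** *Let the TV norm be anisotropic, $\alpha>0$ and $0<\epsilon<1$. Program (1) recovers $x^\star$ with probability at least $1-\epsilon$ in each of the following cases.*

1. *$x^\star$ is a regular $M$-gon, $\lambda=C_1(\sqrt N+N/M)/(\alpha m)$, and*
$$m\ge C_2(\alpha\epsilon)^{-2}(N+N^2/M^2)\log^2N.$$
2. *$x^\star$ is a half-disc, $\lambda=C_1\sqrt N/(\alpha m)$, and*
$$m\ge C_2(\alpha\epsilon)^{-3}N^{3/2}\log^2N.$$

### D. When recovery fails for every $\lambda$

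A *straight run of length $L$* consists of $L$ consecutive pixels of a row on which $D_1x^\star=0$ and $D_2x^\star$ is nonzero with constant sign. The same term applies with the coordinates exchanged.

**Theorem 3.** *Use either TV norm. Fix $\rho>0$, let $N,m\to\infty$, and let $x^\star$ be any images satisfying (4). The probability that $x^\star$ minimizes (1) for some $\lambda>0$ tends to zero in each of the following cases.*

1. *$m=o(N/\log N)$.*
2. *$x^\star=u_Q$ for a convex polygon $Q$ with $M$ sides, and $m=o\big(N^2/(M^2\log^6N)\big)$.*
3. *$x^\star$ has a straight run of length $L\ge\sqrt N$, and $m\le L\sqrt N/\log^5N$.*

Thus tuning $\lambda$ does not help, even with knowledge of $x^\star$. For fixed $\rho,\alpha>0$, the three theorems give the following sample sizes, up to logarithms.

| Image | Anisotropic TV | Isotropic TV |
|---|---|---|
| Curved phantom | $N$ | between $N$ and $N^{8/7}$ |
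| Half-disc | $N^{3/2}$ | at least $N^{3/2}$ |
| Regular $M$-gon | $N+N^2/M^2$ | at least $N+N^2/M^2$ |

Strict convexity cannot replace nonvanishing curvature in Theorem 1. A scaled copy of $\{z_1^4+z_2^4\le1\}$ has a straight run of length $cN^{3/4}$, so it needs at least $cN^{5/4}/\log^5N$ samples.

### E. Contribution and connections to previous works

Without gross errors, $O(k\log N)$ uniformly random frequencies suffice for TV minimization, whatever the shape of the edges. This is due to Candès, Romberg and Tao [4]; see Poon [5, Theorem 2.4] for a two-dimensional statement. An oracle that discarded the corrupted samples would therefore need only $O(N\log N)$ samples in every row of the table. The stability results of [5]–[7] have errors proportional to the noise energy, so they do not give exact recovery under gross corruption.

With gross errors in Fourier data, the near-linear bounds of Nguyen and Tran [1] and Li [3] use a random signal. Chen and De [8] treat arbitrary sparse signals with about $k^2$ samples, which for $k\asymp N$ is the whole spectrum. To our knowledge, Theorem 1 is the first exact recovery guarantee for (1) under dense corruption, and the dependence on shape is new.

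Several ingredients come from earlier work.

1. The contrast between the Fourier $\ell_1$-norms of discs and polygons is classical. See Yudin and Yudin [11], and Iosevich, Li, Palsson and Yavicoli [10] for a recent treatment. Parts 1 and 2 of Theorem 3 combine such bounds with an analogue of the Dirac comb obstruction discussed by Su [9].
2. Vector fields as certificates are standard in TV denoising [12]. Symmetrization of an $\ell_1$ loss is standard in quantile regression [13].
3. The isotropic construction uses the Fefferman–Zygmund fourth-moment argument [17], and repeated truncation in the manner of de Leeuw, Kahane and Katznelson [18].

## III. Structure of the proof

### A. Dual certificate

Let $g=(g_1,g_2)$ satisfy $|g_j|\le1$, with $g_j=\operatorname{sgn}D_jx^\star$ wherever $D_jx^\star\ne0$. For the anisotropic norm, (2) gives

$$
\|x^\star+h\|_{TV}-\|x^\star\|_{TV}\ge\sum_j\|(1-|g_j|)D_jh\|_1-\|\widehat{D^*g}\|_\infty\|h\|_A. \tag{5}
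$$

For the isotropic norm, require $|g|\le1$, and $g=\operatorname{sgn}Dx^\star$ on the support of $Dx^\star$. Then (5) holds with its first term replaced by $\sum_p(1-|g|)|Dh|$. In both cases we seek a field whose divergence has a uniformly small Fourier transform.

Let $v=\sum_{\xi\in\Omega}\nu_\xi\phi_\xi$, where the real and imaginary parts of the $\nu_\xi$ are independent standard Gaussians.

**Lemma 1.** *Suppose that a seminorm $B$ and a number $H>0$ satisfy*

$$
\|x^\star+h\|_{TV}-\|x^\star\|_{TV}\ge B(h)-H\|h\|_A \tag{6}
$$

*for all real $h$ of mean zero. On these $h$ put $\|h\|_*=B(h)+H\|h\|_A$, and let*

$$
V=\mathbb E\sup_{\|h\|_*\le1}|\langle v,h\rangle|.
$$

*If $\alpha>0$, then (1) with $\lambda=2H/(\alpha m)$ fails to recover $x^\star$ with probability at most $6HV/(\alpha m)$.*

*Proof.* Define $\varphi_\xi(z)=|z|$ if $e^\star_\xi=0$, and $\varphi_\xi(z)=-\operatorname{Re}(\bar z\operatorname{sgn}e^\star_\xi)$ otherwise. This function is positively homogeneous and 1-Lipschitz, and

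$$
|e^\star_\xi-z|-|e^\star_\xi|\ge\varphi_\xi(z),\qquad \mathbb E\varphi_\xi(z)\ge\alpha|z|.
$$

Put $\mathcal L(h)=\sum_{\xi\in\Omega}\varphi_\xi(\hat h(\xi))$, so that $\mathbb E\mathcal L(h)\ge\alpha m\|h\|_A$. Let

$$
Z=\sup_{\|h\|_*\le1}\big(\mathbb E\mathcal L(h)-\mathcal L(h)\big)\ge0.
$$

Passing from $x^\star$ to $x^\star+h$ increases the objective by at least

$$
B(h)-H\|h\|_A+\lambda\big(\alpha m\|h\|_A-Z\|h\|_*\big)=(1-\lambda Z)\|h\|_*.
$$

Recovery therefore holds when $\lambda Z<1$.

Symmetrization with independent real standard Gaussians $\nu'_\xi$ gives

$$
\mathbb EZ\le\sqrt{2\pi}\ \mathbb E\sup_{\|h\|_*\le1}\sum_{\xi\in\Omega}\nu'_\xi\varphi_\xi(\hat h(\xi)).
$$

Given $\Omega$ and $e^\star$, the increments of this process have variances no larger than those of $\operatorname{Re}\langle v,h\rangle$. By the Sudakov–Fernique inequality, the expected suprema are ordered in the same way (see [14] for both tools). Hence $\mathbb EZ\le\sqrt{2\pi}V$, and Markov's inequality finishes the proof. ∎

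### B. Dual certificate constructions

Dilate each boundary by $N$ and cut it into at most eight *arcs*, according to the octant of the outer normal. For the half-disc, cut only the circular part. After possibly exchanging coordinates, each arc is a graph $s=\gamma(t)$, $t\in I$. The function $\gamma$ is monotone, 1-Lipschitz, and convex or concave.

Write $\Delta(t)=\gamma(t+1)-\gamma(t)$. The arcs have *flatness* $\ell$, in the sense that

$$
|\Delta(t')-\Delta(t)|\ge1/\ell\quad\text{whenever }t'-t\ge\ell, \tag{7}
$$

with the following values of $\ell$.

- Arcs of a curved phantom or half-disc, which we call *curved arcs*, satisfy $c/N\le|\gamma''|\le C/N$. Thus $\ell=C\sqrt N$ works.
- For the regular $M$-gon, take $\ell=C(\sqrt N+N/M)$. An interval of length $\ell-1$ then contains at least $c\ell M/N$ vertices, and the slope changes by at least $2\pi/M$ at each.

The *tube* of an arc is the set of pixels with $t\in I$ and $|s-\gamma(t)|\le25$. Let $X$ consist of the pixels within a sufficiently large constant distance of an arc endpoint or a crossing of two boundaries. Then $|X|\le C$, and outside $X$ the following hold.

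- The tubes are disjoint.
- $Dx^\star$ vanishes off the tubes, except along the base of the half-disc.
- On each tube, $Dx^\star$ is a fixed nonzero multiple of $Du$, where $u$ is the indicator of $\{s\le\gamma(t)\}$ or of $\{s<\gamma(t)\}$.

These facts follow from transversality and from the comparability of arc length and Euclidean distance on each convex boundary. That comparison is uniform in $M$, because the polygon contains a disc of half its circumradius.

For a smooth profile $\kappa$ supported in $[-20,20]$, associate with each arc the function

$$
F_\kappa(t,s)=1_I(t)\,\kappa(s-\gamma(t)).
$$

Fix a smooth $\chi$ with $1_{[-2,2]}\le\chi\le1_{[-3,3]}$. Let $\psi$ equal $\sum_{\rm arcs}F_\chi$ outside $X$, and $1$ on $X$. Then $0\le\psi\le1$, and $\psi$ is supported on $O(N)$ pixels. Put

$$
B_0(h)=\tfrac15\sum_j\|(1-\psi)D_jh\|_1.
$$

**Lemma 2.** *For all three kinds of images, $\|\widehat{D_j\psi}\|_\infty\le C\ell$. For a curved phantom or regular polygon, the anisotropic norm satisfies (6) with $B=B_0$ and $H=C\ell$.*

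**Lemma 3.** *For a curved phantom, the isotropic norm satisfies (6) with $B=B_0$ and $H=CN^{4/7}\sqrt{\log N}$.*

**Lemma 4.** *For the half-disc, let $s_0$ be the last row below its base, and let $d(s)$ be the cyclic distance from $s$ to $s_0$. The anisotropic norm satisfies (6) with $H=C\sqrt N$ and*

$$
B(h)=\tfrac12\|(1-\psi)D_1h\|_1+\tfrac1N\|d\,(1-\psi)D_2h\|_1.
$$

## IV. Proofs of dual certificates

### A. Important auxiliary lemmas

We use two classical estimates for a sum $\sum_t\mathbf e(f(t))$ over an interval of at most $N$ integers.

- *Kusmin–Landau* [16]. If $f(t+1)-f(t)$ is monotone and stays in $[q+\delta,q+1-\delta]$ for an integer $q$, the sum is $O(1/\delta)$.
- *Van der Corput* [15, Theorem 2.2]. If $\mu\le|f''|\le C\mu$, the sum is $O(N\sqrt\mu+1/\sqrt\mu)$.

Let $\tilde\kappa(\beta)=\int\kappa(r)\mathbf e(-\beta r)\,dr$.

**Lemma 5.** *For an arc of flatness $\ell$ and $j=1,2$,*

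$$
|\widehat{D_jF_\kappa}(\xi)|\le C\ell\sum_{\beta\in\xi_2/N+\mathbb Z}|\tilde\kappa(\beta)|(1+|\beta|)^2.
$$

*For a curved arc, the exponent $2$ may be replaced by $1/2$.*

*Proof.* Poisson summation in $s$ gives

$$
\hat F_\kappa(\xi)=\sum_{\beta\in\xi_2/N+\mathbb Z}\tilde\kappa(\beta)\Sigma(\beta),\qquad \Sigma(\beta)=\sum_{t\in I}\mathbf e\big(-\xi_1t/N-\beta\gamma(t)\big). \tag{8}
$$

We show that $|\omega_j\Sigma(\beta)|\le C\ell(1+|\beta|)^2$. This is immediate for $\beta=0$, so let $\beta\ne0$ and put $\delta=\min(1,|\beta|)/(4\ell)$.

The increments $\xi_1/N+\beta\Delta(t)$ are monotone and vary by at most $|\beta|$. Split any subinterval of $I$ into $O(1+|\beta|)$ pieces. On each piece the increments either stay within $\delta$ of one integer, or stay in one interval $[q+\delta,q+1-\delta]$.

On a piece of the first kind, $\Delta$ varies by at most $1/(2\ell)$, so by (7) the piece has $O(\ell)$ points. A piece of the second kind contributes $O(1/\delta)$. Hence every partial sum of $\Sigma(\beta)$ has modulus at most

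$$
C\ell(1+|\beta|)^2/|\beta|. \tag{9}
$$

Since $|\omega_2|=2|\sin\pi\beta|\le2\pi|\beta|$, this settles $j=2$. For $j=1$, shifting the summation index gives

$$
\omega_1\Sigma(\beta)=\sum_{t:\ t,\,t+1\in I}\big(\mathbf e(-\beta\Delta(t))-1\big)\,\mathbf e\big(-\xi_1t/N-\beta\gamma(t)\big)+O(1).
$$

The first factor has supremum and total variation $O(|\beta|)$. Summation by parts and (9) give the claim.

For a curved arc and $|\beta|\ge1$, van der Corput's estimate gives

$$
|\Sigma(\beta)|\le C\sqrt{N|\beta|}. \tag{10}
$$

This proves the last assertion. ∎

Define

$$
\mathcal E(f)=\frac1n\sum_\xi|\hat f(\xi)|^4.
$$

Its fourth root is a translation-invariant norm. For a curved arc, let $T(\delta)$ be the set of pixels with $t\in I$ and $|s-\gamma(t)|\le\delta$.

**Lemma 6.** *Let $N^{-1/3}\le\delta\le2$. Then $|T(\delta)|\le C\delta N$, and every $f$ supported on $T(\delta)$ satisfies*

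$$
\mathcal E(f)\le C\delta N\log N\,\|f\|_4^4.
$$

*Proof.* Apply (8) at $\xi=0$ with $\kappa(r)=\chi(r/\delta)$, and use (10). This gives $|T(\delta)|\le C\delta N+C\sqrt{N/\delta}\le C\delta N$.

By the triangle inequality for $\mathcal E^{1/4}$, we may assume that the support of $f$ has diameter less than $N/4$. Congruences $p_1+p_2\equiv p_3+p_4$ on the support are then equalities.

In such a quadruple, write the first coordinates as $t,\ t+a+b,\ t+a,\ t+b$. The equality of the sums of the second coordinates implies

$$
c|ab|/N\le|\gamma(t)+\gamma(t+a+b)-\gamma(t+a)-\gamma(t+b)|\le4\delta.
$$

Each column contains $O(1)$ pixels of $T(\delta)$. For a given $p_1$, there are thus $O(\delta N\log N)$ quadruples with $ab\ne0$, and $O(|T(\delta)|)$ with $ab=0$. Expand $\mathcal E(f)$ as a sum over quadruples and use $\prod_i|f(p_i)|\le\frac14\sum_i|f(p_i)|^4$. ∎

### B. Proof of Lemma 2

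Since $\tilde\chi$ decays rapidly, Lemma 5 gives $\|\widehat{D_jF_\chi}\|_\infty\le C\ell$. A bounded change on $X$ changes each Fourier coefficient by $O(1)$. This proves the bound for $\psi$.

Because $\gamma$ is monotone, the nonzero values of $D_jx^\star$ on a tube have a single sign $\sigma_j$ outside $X$. Define

$$
g_j^{\rm arc}=\sum_{\rm arcs}\sigma_jF_\chi\ \text{ outside }X,\qquad g_j^{\rm arc}=\operatorname{sgn}D_jx^\star\ \text{ on }X. \tag{11}
$$

This field has the required values on the edges. It also satisfies $|g_j^{\rm arc}|\le\psi$ and $\|\widehat{D^*g^{\rm arc}}\|_\infty\le C\ell$. Now apply (5). ∎

### C. Proof of Lemma 3

The direction of the discrete gradient jumps between neighboring edge pixels, so (11) is no longer admissible. We first match this direction on most edge pixels and then correct the rest.

**Part 1: smoothing.** If $\gamma$ is increasing, the nonzero values of $Du$ are $(1,0)$ and $(0,-1)$. If it is decreasing, they are $(-1,-1)$ and $(0,-1)$. In either case, on the tube outside $X$,

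$$
\operatorname{sgn}Dx^\star=P\,Du
$$

for a constant matrix $P$ with $\|P\|\le2$.

Let $J=N^{1/7}$. Choose a smooth profile $\kappa$ that rises from $0$ to $1$ on $[-20,-3]$ with slope at most $1/12$, equals $1$ on $[-3,-1/J]$, and falls to $0$ on $[-1/J,1/J]$. We may arrange that $\|\kappa'\|_{L^1}=2$ and $\|\kappa''\|_{L^1}\le CJ$. Then

$$
|\tilde\kappa(\beta)|\le C\min(1,|\beta|^{-1},J\beta^{-2}).
$$

By Lemma 5 with exponent $1/2$, the field $g'=\sum_{\rm arcs}P\,DF_\kappa$ satisfies

$$
\|\hat g'\|_\infty\le C\sqrt{NJ}=CN^{4/7}.
$$

Let $T$ be the union of $X$ and the sets $T(2)$ of all arcs. We have $\psi=1$ on $T$. Off $T$, the slope bound gives $|g'|\le2\sqrt2/12<1/4$.

On $T\setminus X$, we have $g'=\operatorname{sgn}Dx^\star$ unless one of the three pixels defining the gradient lies in $T(1/J)$. Let $f_0$ be either component of $(\operatorname{sgn}Dx^\star-g')1_T$. It is bounded, and it is supported on $X$ and three translates of each $T(1/J)$. Lemma 6 and the triangle inequality give

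$$
\mathcal E(f_0)\le CN^{12/7}\log N,\qquad \mathcal E(f)\le CN\log N\,\|f\|_4^4\ \text{ for all }f\text{ supported on }T. \tag{12}
$$

**Part 2: correction.** Put $H_i=2^{-i}KN^{4/7}\sqrt{\log N}$, with $K$ a large constant. Recursively define real functions by

$$
\hat r_i=\hat f_i\,1_{\{|\hat f_i|>H_i\}},\qquad f_{i+1}=r_i1_T,
$$

and let $a_i=\mathcal E(f_i)/H_i^3$. Fourier inversion and Parseval's identity give

$$
\|r_i\|_\infty\le a_i,\qquad \|r_i\|_2^2\le a_iH_i.
$$

Hence $\|r_i\|_4^4\le a_i^3H_i$. For large $K$, (12) yields $a_0\le1/8$ and

$$
a_{i+1}\le\frac{8CN\log N}{H_i^2}\,a_i^3\le4^ia_i^3.
$$

By induction, $a_i\le2^{-i}/8$. Therefore

$$
\sum_{i\ge0}(f_i-r_i)=f_0-1_{T^c}\sum_{i\ge0}r_i.
$$

This function equals $f_0$ on $T$ and has modulus at most $1/4$ off $T$. Its Fourier transform is bounded by $\sum_iH_i=2H_0$.

Add these corrections to the two components of $g'$. The resulting field $g$ equals $\operatorname{sgn}Dx^\star$ on $T$. Off $T$ it satisfies $|g|\le(1+\sqrt2)/4<2/3$. Moreover $\|\widehat{D^*g}\|_\infty\le CH_0$. Since $1/(3\sqrt2)>1/5$, the isotropic form of (5) proves the lemma. ∎

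### D. Proof of Lemma 4

A bump along the base would have Fourier coefficients of order $N$. We use a divergence-free field there instead.

Let $I_0=\{t:D_2x^\star(t,s_0)=1\}$. This interval has at most $(1/2-c)N$ points. Taking the difference of two disjoint translates of a trapezoid, choose $a:\mathbb Z_N\to[-1,1]$ with mean zero, increments $O(1/N)$, and $a=1$ on $I_0$. Let $b$ be its sequence of partial sums, so that $b(t)-b(t-1)=a(t)$ and $|b|\le N/2$. Define

$$
g_1^0=\frac{b(t)}N\big(d(s)-d(s-1)\big),\qquad g_2^0=a(t)\Big(1-\frac{d(s)}N\Big).
$$

Direct substitution gives $D^*g^0=0$. Also $|g_1^0|\le1/2$, $|g_2^0|\le1-d/N$, and $g_2^0=1$ on $I_0\times\{s_0\}$.

With $g^{\rm arc}$ as in (11), set $g=g^{\rm arc}+(1-\psi)g^0$. This field has the required values on all edges, and

$$
1-|g_1|\ge\tfrac12(1-\psi),\qquad 1-|g_2|\ge\tfrac dN(1-\psi).
$$

Since $D^*g=D^*g^{\rm arc}-D^*(\psi g^0)$, it remains to bound the transform of the last term.

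On $\operatorname{supp}\psi\setminus X$ we have $d(s)-d(s-1)=1$. So $g^0$ agrees there with $f=(b(t)/N,\ g_2^0)$. Each $f_j$ is a product of bounded functions of one variable with increments $O(1/N)$. Such functions have bounded $A$-norm, by Cauchy–Schwarz and Parseval. By (2), (3) and Lemma 2,

$$
\|\widehat{D_j^*(\psi f_j)}\|_\infty\le\|\psi D_j^*f_j\|_1+\|f_j\|_A\|\widehat{D_j\psi}\|_\infty\le C\sqrt N.
$$

The pixels of $X$ add $O(1)$, and (5) completes the proof. ∎

## V. Proof of Theorems 1 and 2: dealing with the errors

It remains to estimate $V$ in Lemma 1. For a set $\Xi$ of frequencies, let $v_\Xi=\sum_{\xi\in\Omega\cap\Xi}\nu_\xi\phi_\xi$.

**Lemma 7.** *Suppose $\xi_j\ne0$ on $\Xi$, and put $\tau^2=\frac1n\sum_{\xi\in\Xi}|\omega_j|^{-2}$. Let $\psi'$ take values in $[0,1]$ and be supported on $k$ pixels. There are random variables $Y_1,Y_2$ such that, for all $h$,*

$$
|\langle v_\Xi,h\rangle|\le Y_1\|(1-\psi')D_jh\|_1+Y_2\|h\|_A,
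$$

*and*

$$
\mathbb EY_1\le C\tau\sqrt{m\log N},\qquad \mathbb EY_2\le C\big(\tau\|\widehat{D_j\psi'}\|_\infty+\sqrt k\big)\sqrt{m\log N}+Ck\log N.
$$

*Proof.* Let $w=\sum_{\xi\in\Omega\cap\Xi}\nu_\xi\phi_\xi/\overline{\omega_j(\xi)}$, so that $D_j^*w=v_\Xi$. By (3),

$$
\langle v_\Xi,h\rangle=\langle w,(1-\psi')D_jh\rangle+\langle\psi'v_\Xi+(D_j^*\psi')w^-,h\rangle. \tag{13}
$$

Take $Y_1=\|w\|_\infty$, and let $Y_2$ be the largest modulus of a Fourier coefficient of $\psi'v_\Xi+(D_j^*\psi')w^-$.

Put $U=\sum_{\Omega\cap\Xi}|\omega_j|^{-2}$, which has mean $m\tau^2$. Given $\Omega$, each value of $w$ is Gaussian with variance $2U$. Each Fourier coefficient of $(D_j^*\psi')w^-$ is Gaussian with variance at most $2U\|\widehat{D_j\psi'}\|_\infty^2$. The bound for the maximum of $n$ Gaussians, followed by Jensen's inequality, gives both terms containing $\tau$.

A Fourier coefficient of $\psi'v_\Xi$ has the form $\sum_{\xi\in\Omega}\nu_\xi c_\xi$, with $|c_\xi|\le k$ and $\eta\sum_\xi|c_\xi|^2\le mk$. For $|\theta|\le1/k$, the moment generating function of its real or imaginary part is

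$$
\prod_\xi\big(1+\eta(e^{\theta^2|c_\xi|^2/2}-1)\big)\le e^{\theta^2mk}.
$$

The expected maximum of the $n$ coefficients is therefore $O(\sqrt{mk\log N}+k\log N)$. ∎

### A. Proof of Theorem 1 and of Theorem 2, part 1

Split the nonzero frequencies into $\Xi_1=\{|\xi_1|\ge|\xi_2|\}$ and its complement $\Xi_2$. Apply Lemma 7 to $\Xi_j$ with $\psi'=\psi$.

Here $\tau^2\le C\log N$, $k\le CN$ and $\|\widehat{D_j\psi}\|_\infty\le C\ell$. Lemmas 2 and 3 provide $B=B_0$ and $H\ge c\ell\ge c\sqrt N$. Since $m\ge N$, we obtain

$$
V\le C\sqrt m\log N.
$$

By Lemma 1, the failure probability is at most $CH\log N/(\alpha\sqrt m)$. Substituting the three values of $H$ proves the assertions. ∎

### B. Proof of Theorem 2, part 2

Use $B$ and $H$ from Lemma 4. Put $W=K\sqrt N/(\alpha\epsilon)$, where $K\ge1$ is a constant to be chosen. For $C_2$ large we have $NW\le m$, and hence $\sqrt N\le W\le N$.

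Near the base, $B$ controls vertical differences only weakly. We therefore charge most frequencies to horizontal differences. Partition the nonzero frequencies into

$$
\Xi_1=\{|\xi_1|\ge(W/N)|\xi_2|\},\qquad \Xi_0=\{(0,\xi_2):|\xi_2|\le N/W\},
$$

and the remainder $\Xi_2$. On $\Xi_2$ we have $|\xi_2|>N/W$.

*The set $\Xi_1$.* Apply Lemma 7 with $j=1$ and $\psi'=\psi$. Each $\xi_1$ occurs with $O(N|\xi_1|/W)$ values of $\xi_2$, so $\tau^2\le C(N/W)\log N$. The contribution to $V$ is at most

$$
C\sqrt{mN/W}\log N\le C\sqrt{mW}\log N.
$$

*The set $\Xi_2$.* Apply Lemma 7 with $j=2$, taking for $\psi'$ the indicator of $\operatorname{supp}\psi\cup\{d\le W\}$. Each $\xi_2$ occurs with $O(W|\xi_2|/N)$ values of $\xi_1$, so $\tau^2\le C(W/N)\log N$. Furthermore,

$$
k\le CNW,\qquad \|\widehat{D_2\psi'}\|_\infty\le\|D_2\psi'\|_1\le CN,\qquad \|(1-\psi')D_2h\|_1\le(N/W)B(h).
$$

The contribution to $V$ is at most

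$$
C\big(\sqrt{mN/W}+\sqrt{mW}+W\sqrt N\big)\log N\le C\sqrt{mW}\log N.
$$

*The set $\Xi_0$.* For $\xi\in\Xi_0$, put $w=(\phi_\xi-\phi_\xi(0,s_0))/\overline{\omega_2(\xi)}$. Then $D_2^*w=\phi_\xi$, $|w|\le d$, and $\|w\|_A\le N/2$. Splitting as in (13), with cutoff $\psi$, gives

$$
|\hat h(\xi)|\le NB(h)+CN^{3/2}\|h\|_A\le CN\|h\|_*.
$$

The expected number of sampled frequencies in $\Xi_0$ is at most $2m/(NW)$. Their contribution to $V$ is therefore at most $Cm/W$.

By Lemma 1, the failure probability is at most

$$
\frac C\alpha\left(\sqrt{\frac{NW}m}\log N+\frac{\sqrt N}W\right)\le C\epsilon\left(\sqrt{K/C_2}+1/K\right).
$$

Choose first $K$ and then $C_2$ large. ∎

## VI. Proof of Theorem 3

Suppose $x^\star$ minimizes (1) for some $\lambda>0$. The optimality condition provides a real field $g$ and numbers $z_\xi$ with

$$
D^*g=\operatorname{Re}\sum_{\xi\in\Omega}z_\xi\phi_\xi.
$$

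Here $g$ is admissible in the sense of Section III-A. In particular $|g_j|\le1$ and $\langle g,Dx^\star\rangle=\|x^\star\|_{TV}$. Also $|z_\xi|\le\lambda$, with equality at corrupted frequencies. Pairing with $x^\star$ and using (4) gives

$$
cN\le\lambda\Lambda,\qquad\text{where }\Lambda=\sum_{\xi\in\Omega}|\hat x^\star(\xi)|. \tag{14}
$$

By Cauchy–Schwarz, Parseval and (4),

$$
\mathbb E\Lambda\le m\|Dx^\star\|_2\Big(\frac1n\sum_{\xi\ne0}\frac1{|\omega_1|^2+|\omega_2|^2}\Big)^{1/2}\le Cm\sqrt{N\log N}. \tag{15}
$$

Thus $\lambda$ cannot be too small. We now bound it from above, on events that do not depend on $\lambda$.

Let $\delta_\xi=1_\Omega(\xi)$ and $S=\{\xi\in\Omega:e^\star_\xi\ne0,\ -\xi\notin\Omega\}$. Writing $D^*g=\sum_\xi z'_\xi\phi_\xi$, we have

$$
|z'_\xi|\le\tfrac\lambda2(\delta_\xi+\delta_{-\xi}),\qquad |z'_\xi|=\tfrac\lambda2\ \text{ for }\xi\in S. \tag{16}
$$

In all three cases $\eta\le1/2$ for large $N$.

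### A. Parts 1 and 2

Since $|D^*g|\le4$, Parseval's identity and (16) give $\lambda^2|S|/4\le16$. Grouping opposite frequencies expresses $|S|$ as a sum of independent indicators, with total mean at least $\rho m/4$. Hence, with probability tending to one, $\lambda\le C/\sqrt{\rho m}$.

By (14) and Markov's inequality, the probability in the theorem is at most

$$
\frac{C\,\mathbb E\Lambda}{N\sqrt{\rho m}}+o(1).
$$

Part 1 follows from (15). Part 2 follows from $\mathbb E\Lambda\le m\|x^\star\|_A\le CmM\log^3N$, which is proved in the Appendix. ∎

### B. Part 3

By part 1 we may assume $m\ge L/\log^3N$. After translating, and if necessary exchanging coordinates or negating $g$ and $z$, we have $g_2=1$ on $I_0\times\{0\}$ for an interval $I_0$ of $L$ points. This holds for both TV norms.

We will show that $g_2$ remains close to $1$ next to the run. It then cannot oscillate enough to accommodate a corrupted wave that is nearly constant along the run.

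Put

$$
W=\lceil m\log^3N/L\rceil\le2\sqrt N,\qquad b=(N/L)\log^4N,\qquad R_s=I_0\times\{1,\dots,s\}.
$$

The transform of the indicator of any rectangle is bounded by

$$
\mathcal K(\xi)=\prod_{j=1,2}\frac N{\max(1,2|\xi_j|)},
$$

and $\frac1n\sum_\xi\mathcal K(\xi)\le C\log^2N$.

**Step 1: an isolated corrupted frequency.** Define

$$
\Phi_\zeta=\sum_{\xi\ne\pm\zeta}(\delta_\xi+\delta_{-\xi})\mathcal K(\xi-\zeta),\qquad \Theta=\{\zeta:\ b\le\zeta_1\le2b,\ |\zeta_2|\le N/(2W)\}.
$$

We have $\mathbb E\Phi_\zeta\le Cm\log^2N\le CLW/\log N$, and $\Phi_\zeta$ is independent of the event $\zeta\in S$.

The variable $|S\cap\Theta|$ is binomial, with mean $\mu\ge c\rho\eta bN/W\ge c\rho\log N$. The expected number of $\zeta\in S\cap\Theta$ with $\Phi_\zeta>LW/40$ is at most $C\mu/\log N$. By the inequalities of Chebyshev and Markov, with probability tending to one,

$$
\Phi_0\le LW/40,\qquad \Phi_\zeta\le LW/40\ \text{ for some }\zeta\in S\cap\Theta.
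$$

We work on this event and fix such a $\zeta$.

**Step 2: flux through rectangles.** By (16), $|\langle g,D1_{R_s}\rangle|\le\lambda\Phi_0/2$. The vertical sides contribute at most $2s$ to this inner product. The horizontal sides contribute $\sum_{t\in I_0}(1-g_2(t,s))$, whose terms are nonnegative. Hence

$$
\sum_{t\in I_0}|1-g_2(t,s)|\le2W+\lambda LW/80\qquad(0\le s\le W). \tag{17}
$$

**Step 3: testing against the wave.** Let $h=\phi_\zeta1_{R_W}$. Since $|\hat1_{R_W}(2\zeta)|\le WN/(4b)=o(LW)$, (16) gives

$$
|\langle D^*g,h\rangle|\ge\tfrac\lambda2\big(LW-|\hat1_{R_W}(2\zeta)|-\Phi_\zeta\big)\ge\lambda LW/4.
$$

On the other hand, $D_2h$ sums to zero, so

$$
\langle D^*g,h\rangle=\langle g_1,D_1h\rangle+\langle g_2-1,D_2h\rangle.
$$

The first term has modulus at most $LW|\omega_1(\zeta)|+2W$.

The function $D_2h$ is supported on $I_0\times\{0,\dots,W\}$. Its modulus is $1$ on the two extreme rows and $|\omega_2(\zeta)|\le\pi/W$ on the others. Using (17), we find

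$$
\lambda LW/4\le LW|\omega_1(\zeta)|+2W+(\pi+2)(2W+\lambda LW/80).
$$

Since $(\pi+2)/80<1/8$ and $|\omega_1(\zeta)|\le4\pi b/N$, it follows that

$$
\lambda\le C\log^4N/L.
$$

Now (14) requires $\Lambda\ge cNL/\log^4N$. By (15) and the hypothesis on $m$, this has probability $O(1/\sqrt{\log N})$. ∎

## VII. Discussion and conclusion

Under dense corruption, the sample size required by TV minimization depends on the shape of the edges as well as their length. For anisotropic TV, curvature gives the same order of samples as random signs, and the cost of straight edges is determined up to logarithms for half-discs and regular polygons. For the isotropic norm of [1], curved phantoms are polynomially easier than either a half-disc or a square.

Three limitations remain.

- We have not determined the isotropic exponents. For curved phantoms, the gap between $1$ and $8/7$ comes from pixels lying very close to the boundary.
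- The results concern uniformly random frequencies and no dense noise. They do not cover the radial mask used in the experiment of [1], and variable-density sampling may have different exponents.
- Theorem 3 concerns program (1). It does not exclude a different decoder that recovers polygons from fewer samples.

## Appendix

The following bound is a weak discrete form of the estimate for polygonal Dirichlet kernels in [11].

**Lemma 8.** *If $Q$ is a convex polygon with $M$ sides, then $\|u_Q\|_A\le CM\log^3N$.*

*Proof.* Subtract the region strictly below the lower boundary from the region on or below the upper boundary. This writes $u_Q$ as a signed sum of at most $M$ functions $1_R1_\Pi$, where $R$ is a rectangle of pixels and $\Pi$ is an open or closed half-plane.

Consider the linear system in $(a,b,c)$ requiring $at+bs+c\ge1$ at the grid points in $\Pi$, and $at+bs+c\le-1$ at the other grid points. It is feasible and has rank three, so its solution set has a vertex. By Cramer's rule, after clearing denominators, it has an integer solution of size $O(N^2)$.

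On the grid we therefore have $1_\Pi=f(at+bs+c)$, where $f$ is the indicator of an interval of $O(N^3)$ integers. The $L^1$ bound for the Dirichlet kernel gives

$$
f(q)=\int_0^1F(\theta)\mathbf e(q\theta)\,d\theta,\qquad \|F\|_{L^1}\le C\log N.
$$

For every $\theta$, summing geometric series gives $\|1_R\,\mathbf e(\theta(at+bs))\|_A\le C\log^2N$. Integrating in $\theta$ and summing over the sides proves the lemma. ∎
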